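# The Role of Robustness for Trust-based Resilient Consensus under Impersonation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a synchronous multi-agent system that seeks a consensus while malicious agents add up to $m$ forged packets per round to every inbox, under any identity. Each packet carries an independent trust observation, whose mean is known for legitimate packets and adversarially chosen below a known smaller value for forged ones. When senders are correctly identified, trust removes the need for $r$-robust networks. We show that, under impersonation, robustness returns and sets the exponent of the consensus time. Consider all protocols that, with high probability, keep the states within the range of the legitimate initial values whatever the network and the attack. Up to factors polynomial in the number of agents and logarithmic in the other parameters, on every strongly connected graph of robustness $r$ the optimal worst-case time is *(i)* $1/D_{\lfloor m/r\rfloor+1}$ for approximate agreement and *(ii)* $1/D_{m+1}$ for accurate recovery of the nominal consensus. Here $D_n$ depends only on the trust means, and $1/D_n$ lies between two explicit growing exponentials whose bases differ by a factor of at most two. A protocol with a vanishing confidence parameter, which knows neither the graph nor $m$, converges almost surely to the nominal consensus and can come arbitrarily close to both exponents.

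## I. Introduction

Resilient consensus has two main lines of solution. Data-based filters such as W-MSR [2] discard extreme values, and they need a graph whose $r$-robustness grows linearly with the number of attackers. Trust-based protocols [4] use noisy evidence extracted from the physical channel [3], and they need only that the legitimate agents be connected.

The second line has advanced quickly. Ballotta and Yemini [1] replaced the observation window of [4] with a confidence parameter that anchors each agent to its initial state. The resulting tradeoff between speed and deviation is studied in [5], [6]. Intermittent and history-dependent attacks are treated in [7], [8], and the exact average is recovered in [9] when trust assessments are eventually correct.

All these protocols file each trust observation under its true sender. This is a strong premise against attackers who can forge identities, and the obvious repairs fail. If a receiver adds up all the scores that arrive under one label, an attacker can discredit a legitimate neighbor with suspicious-looking copies of its packets. If the receiver keeps the best score, enough copies of an invented packet will look legitimate. Hence it is not clear whether trust really replaces robustness, or does so only when identities are secure.

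In this paper we answer this question for every graph. We let the adversary add $m$ packets with arbitrary labels to each inbox in each round. Trust observations are independent, with mean $q>1/2$ for legitimate packets and any mean up to $a<1/2$ for forged ones. We require protocols to be *safe*: with high probability, on any network and under any attack, no state leaves the range of the legitimate initial values. Up to polynomial and logarithmic factors, the optimal worst-case times on a strongly connected graph of robustness $r$ are

$$
T_{\rm agreement}\approx \frac1{D_{\lfloor m/r\rfloor+1}},\qquad T_{\rm nominal}\approx\frac1{D_{m+1}} .
$$

Up to constants, $1/D_n$ lies between $\kappa_0^n$ and $\kappa^n$, where

$$
\kappa\doteq1+\frac{a(1-a)}{(q-a)^2},\qquad \kappa_0\doteq\frac{(1-a)q^2}{(q-a)^2}. \tag{1}
$$

We have $\kappa_0>1$ and $\kappa_0\ge\kappa/2$, and the lower base improves to $(1-o(1))\kappa$ as $q-a\to0$.

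Thus connectivity still suffices against any number of attackers, but every $r$ additional forged packets multiply the time to agree by roughly $\kappa$. Robustness does not reduce the exponent for the nominal value. We obtain the same kind of characterization for averaging at every accuracy, and we show that knowing the graph only halves the index of $D$.

The attack model is that of Okun [10], who studied solvability without trust observations. Chen and Wang [11] studied detection from unordered observations when the group sizes are known. Our proofs use several established tools: tests between convex sets of distributions [12], test supermartingales [13], the amortized midpoint algorithm [14], simulation arguments [15], and moment matching [17]. The new ingredients are a score that multiplies the observations of identical packets, a nearly optimal way to hide a legitimate packet among its copies, and the link between these two and robustness.

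Section II gives the model and the protocol. Section III proves convergence (Section III-A) and characterizes the optimal time (Section III-B). Section IV evaluates the bounds on an example.

## II. Setup

### A. System Model and Problem Formulation

**Network.** The set $\mathcal L$ contains $L$ legitimate agents with distinct positive integer labels, the largest being $N$. They communicate over a fixed, strongly connected directed graph $\mathcal G$. Agent $i$ has in-neighbors $\mathcal N_i\subseteq\mathcal L\setminus\{i\}$, and $d_{\rm M}\doteq\max_i|\mathcal N_i|$. Its state after $t$ synchronous rounds is $x_t^i$, with $|x_0^i|\le\eta$.

In each round, every legitimate agent broadcasts one packet, which reaches its out-neighbors intact. The malicious agents act as one adversary that sees the past and the current packets. The adversary then adds at most $m$ forged packets to each inbox, and we call $m$ its *budget*. Forged packets have arbitrary content, including the label, and may be exact copies of legitimate ones.

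Each delivered packet is tagged with a trust observation $\alpha\in[0,1]$. The receiver sees only the unordered collection of pairs (content, observation).

**Assumption 1** (Trust observations). There are known constants $0<a<1/2<q\le1$ with the following property. Conditionally on the past and on all packets and adversarial choices of the current round, the observations of that round are independent. Their mean is $q$ for legitimate packets and at most $a$ for forged ones.

In the notation of [1], $q=1/2+E_{\mathcal L}$ and $a=1/2+E_{\mathcal M}$. The distributions are otherwise arbitrary, and we regard their choice as part of the attack.

**Consensus Task.** A *protocol* assigns to each label a possibly randomized rule that computes packets and states from the initial state and the past inboxes. Memory and packet length are unrestricted. Fix $\delta\in(0,1/6]$.

**Definition 1** (Safety). A protocol is *safe* if, for every strongly connected legitimate graph (a single agent included), all initial states, and every attack with finite budget, with probability at least $1-\delta$ all legitimate states remain forever in the convex hull of the legitimate initial states.

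As in [1], the nominal matrix $\overline W$ has entries $1/(|\mathcal N_i|+1)$ for $j\in\mathcal N_i\cup\{i\}$ and zero otherwise. It is primitive, so $\overline W^s\to\mathbf 1v^\top$ geometrically for a stochastic vector $v$. The nominal consensus value is $x^*\doteq v^\top x_0$.

Call a nonempty set $S\subseteq\mathcal L$ *$f$-closed* if $|\mathcal N_i\setminus S|\le f$ for all $i\in S$. For $L\ge2$ we consider three tasks, and attach to each a *critical number* $f$.

- **Agreement:** $\max_{i,j}|x_t^i-x_t^j|\le\epsilon$, where $0<\epsilon<2\eta$. Here $f$ is the least integer $r$ such that $\mathcal G$ has two disjoint $r$-closed sets. This is exactly the largest $r$ for which $\mathcal G$ is $r$-robust in the sense of [2].
- **Averaging:** $\max_i|x_t^i-\frac1L\sum_jx_0^j|\le\epsilon$, where $0<\epsilon<2\eta(1-1/L)$. Here $f$ is the least integer such that some $f$-closed set has fewer than $(1-\frac{\epsilon}{2\eta})L$ agents.
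- **Nominal consensus:** $\max_i|x_t^i-x^*|\le\epsilon$, where $0<\epsilon<2\eta/L$. Here $f=1$.

By strong connectivity the only $0$-closed set is $\mathcal L$, so $f\ge1$ in all cases. We write

$$
n_f\doteq\lfloor m/f\rfloor+1 .
$$

The *optimal time* $T$ of a task is the least $t$ at which some safe protocol fulfills it on $\mathcal G$ with probability at least $1-\delta$, for all initial states and all attacks with budget $m$. The protocol may be designed for $\mathcal G$ and $m$, but it must remain safe if that design is wrong.

### B. Resilient Consensus Protocol

**Trust.** Since labels are unreliable, we attach trust to contents. The *crowd* of a content is the set of packets that carry it in one inbox in one round. The receiver must decide whether a crowd includes a legitimate packet.

Suppose that a crowd has size $n$ and binary observations. A Bernoulli law with mean at most $a$ is a mixture of $\mathrm{Ber}(a)$ and the point mass at zero. Hence the law of the number of ones belongs to

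$$
\mathcal P_n\doteq\operatorname{conv}\{\mathrm{Ber}(q)*\mathrm{Bin}(j,a):0\le j<n\}
$$

if exactly one packet is legitimate, and to

$$
\mathcal Q_n\doteq\operatorname{conv}\{\mathrm{Bin}(j,a):0\le j\le n\}
$$

if none is. By drawing $j$ at random, the adversary can produce every law in these sets. With the convention $0/0=0$, define

$$
D(P,Q)\doteq\sum_{x=0}^n\frac{(P(x)-Q(x))^2}{P(x)+Q(x)},\qquad D_n\doteq\min_{P\in\mathcal P_n,\,Q\in\mathcal Q_n}D(P,Q). \tag{2}
$$

Both sets grow with $n$, so $D_n$ is nonincreasing. We will also use

$$
1-\sum_x\sqrt{P(x)Q(x)}=\frac12\sum_x\left(\sqrt{P(x)}-\sqrt{Q(x)}\right)^2\le\frac{D(P,Q)}2 . \tag{3}
$$

**Lemma 1** (Score of a crowd). *For every $n\ge1$ there is a symmetric function $\psi_n:[0,1]^n\to\mathbb R$ such that, for independent observations $\alpha=(\alpha_1,\dots,\alpha_n)$,*

$$
\begin{aligned}
\mathbb E\,e^{\psi_n(\alpha)}&\le e^{-D_n/8}&&\text{if all means are at most }a,\\
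\mathbb E\,e^{-\psi_n(\alpha)}&\le e^{-D_n/8}&&\text{if one mean is }q\text{ and the others are at most }a .
\end{aligned}\tag{4}
$$

*Proof.* Maximizing coordinate by coordinate gives

$$
D(P,Q)=\max_{g\in[-1,1]^{n+1}}\ \mathbb E_P[2g-g^2]-\mathbb E_Q[2g+g^2].
$$

The objective is concave in $g$ and affine in $(P,Q)$, and the domains are compact and convex. By the minimax theorem, a single $g$ makes it at least $D_n$ for all $P\in\mathcal P_n$ and $Q\in\mathcal Q_n$. Let $c\doteq\max_{Q\in\mathcal Q_n}\mathbb E_Q[2g+g^2]$ and $\varphi\doteq g/2-c/4-D_n/8$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_Qe^{\varphi}\le\left(1+\tfrac c4\right)e^{-c/4-D_n/8},\qquad
\mathbb E_Pe^{-\varphi}\le\left(1-\tfrac{c+D_n}4\right)e^{c/4+D_n/8}.
$$

Both right-hand sides are at most $e^{-D_n/8}$.

Given $\alpha$, let $X$ be a sum of independent $\mathrm{Ber}(\alpha_l)$ variables, and set $\psi_n(\alpha)\doteq\ln\mathbb E[e^{\varphi(X)}\mid\alpha]$. The unconditional law of $X$ is in $\mathcal Q_n$ in the first case of (4), and in $\mathcal P_n$ in the second. The first inequality is then immediate. The second follows from Jensen's inequality, $e^{-\psi_n(\alpha)}\le\mathbb E[e^{-\varphi(X)}\mid\alpha]$. ∎

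Lemma 1 is useful only if $D_n>0$, that is, if no number of copies can hide a legitimate packet perfectly. The reason this holds is that $\prod_l(q-\alpha_l)$ has mean zero when one packet is legitimate and a positive mean when none is. From now on, $\Delta\doteq q-a$ and $\mu\doteq\Delta/q$.

**Lemma 2** (Product score). *The function*

$$
\tilde\psi_n(\alpha)\doteq\frac{\kappa^{-n}}{16}-\ln\left(1+\frac14\prod_{l=1}^n\frac{q-\alpha_l}{\kappa\Delta}\right)
$$

*satisfies (4) with $\kappa^{-n}/16$ in place of $D_n/8$. Moreover, $D_n\ge\kappa^{-n}/9$.*

*Proof.* Let $Z\doteq\prod_l(1-\alpha_l/q)$ and $\omega\doteq(\kappa\mu)^{-n}/4$, so that the argument of the logarithm is $1+\omega Z$. We have $|Z|\le1$ because $q>1/2$. Since $\Delta\le1-a$,

$$
\kappa\mu=\frac{\Delta^2+a(1-a)}{q\Delta}\ge1,
$$

and thus $\omega\le1/4$. If one mean is $q$, then $\mathbb EZ=0$, which gives the second inequality in (4).

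If $\alpha_l$ has mean $p\le a$, then $1-p/q\ge\mu$ and

$$
\mathbb E(1-\alpha_l/q)^2\le1-\frac{2p}q+\frac p{q^2}\le\kappa\mu\left(1-\frac pq\right).
$$

The last inequality is affine in $p$, holds at $p=0$, and is an equality at $p=a$. When all means are at most $a$, independence therefore gives $\mathbb EZ\ge\mu^n$ and $\mathbb EZ^2\le(\kappa\mu)^n\mathbb EZ$. Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, we get

$$
\mathbb E(1+\omega Z)^{-1}\le1-\frac\omega2\,\mathbb EZ\le1-\frac{\kappa^{-n}}8 .
$$

This gives the first inequality in (4).

On binary observations, $\tilde\psi_n$ depends only on the number of ones. For $P\in\mathcal P_n$ and $Q\in\mathcal Q_n$, the Cauchy–Schwarz inequality yields

$$
\sum_x\sqrt{P(x)Q(x)}\le\left(\mathbb E_Pe^{-\tilde\psi_n}\,\mathbb E_Qe^{\tilde\psi_n}\right)^{1/2}\le e^{-\kappa^{-n}/16}.
$$

By (3), $D_n\ge2(1-e^{-\kappa^{-n}/16})\ge\kappa^{-n}/9$. ∎

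**Weights.** Time is divided into blocks $k=0,1,\dots$ of deterministic lengths $B_k$. Throughout a block, each legitimate agent repeats one packet that includes its label. Agent $i$ lists the $C_{ik}$ distinct contents that it receives in the first round of block $k$. For a listed content $y$, let $n_y(t)$ be the size of its crowd in round $t$ and $\alpha_y(t)$ its observations. Define

$$
\beta(y)\doteq\sum_t\psi_{n_y(t)}(\alpha_y(t)),\qquad I(y)\doteq\frac18\sum_tD_{n_y(t)},
$$

where the sums run over the rounds of the block in which $y$ is present. At the end of the block, agent $i$ *accepts* $y$ if

$$
\beta(y)\ge\theta_{ik}\doteq\ln\frac{C_{ik}\,i(i+1)(k+1)(k+2)}{\delta}. \tag{5}
$$

Accepted contents receive equal weights, and all others receive weight zero.

**Confidence.** Let $x^i[k]$ be the state of agent $i$ during block $k$, with $x^i[0]=x_0^i$. The agent broadcasts $(i,x^i[k])$. Let $Y_{ik}$ be the set of accepted contents of the form $(j,\xi)$ with $|\xi|\le\eta$. The update is

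$$
x^i[k+1]=\lambda_kx_0^i+(1-\lambda_k)\,\frac{x^i[k]+\sum_{(j,\xi)\in Y_{ik}}\xi}{1+|Y_{ik}|}. \tag{RES}
$$

We choose $\lambda_k=1/(k+2)$ and $B_k=(k+1)^\gamma$ for an integer $\gamma\ge1$.

**Discussion - Trust and Confidence.** The anchor in (RES) is the one introduced in [1]. It is needed here because the adversary can silence legitimate neighbors until the blocks reach a length that depends on the unknown $m$. Once all acceptances are correct, each block multiplies the offset $v^\top x[k]-x^*$ by $1-\lambda_k$. A summable schedule, such as the exponential one of [1], would retain a fixed fraction of this offset. The harmonic schedule, familiar from Halpern's iteration [16] and studied without attackers in [6], removes it.

## III. Performance Analysis

Call a listed content *genuine* if it is the packet of an agent in $\mathcal N_i$, and *false* otherwise. Let $\mathcal E_{ik}$ be the event that, at agent $i$ in block $k$,

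$$
\beta(y)<\theta_{ik}-I(y)\ \text{ for all false }y,\qquad \beta(y)>I(y)-\theta_{ik}\ \text{ for all genuine }y. \tag{6}
$$

Let $\mathcal E\doteq\bigcap_{i,k}\mathcal E_{ik}$. Under budget $m$, the thresholds of the first $K$ blocks are at most

$$
\Lambda_K\doteq\ln\frac{(d_{\rm M}+m)N(N+1)K(K+1)}\delta .
$$

The next lemma shows that rule (5) turns forged packets into a bounded number of lost packets.

**Lemma 3** (Acceptance). *For every graph and every attack with finite budget,*

$$
\mathbb P[\mathcal E_{ik}^c]\le\frac{\delta}{i(i+1)(k+1)(k+2)},
$$

*and hence $\mathbb P[\mathcal E]\ge1-\delta$. On $\mathcal E_{ik}$, agent $i$ accepts no false content in block $k$. If in addition the budget is $m$ and $B_k\ge16f\theta_{ik}/D_{n_f}$ for an integer $f\ge1$, it rejects at most $f-1$ genuine contents.*

*Proof.* Condition on everything that precedes the first observations of the block. This fixes the list and determines which contents are genuine.

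The crowd of a false content never includes a legitimate packet. The crowd of a genuine content includes exactly one in every round, because legitimate labels are distinct. Applying (4) conditionally, round after round, gives $\mathbb Ee^{\beta(y)+I(y)}\le1$ for false $y$ and $\mathbb Ee^{-\beta(y)+I(y)}\le1$ for genuine $y$. By Markov's inequality, each listed content violates (6) with probability at most $e^{-\theta_{ik}}$. A union bound over the list, and then over $i$ and $k$, proves the probability estimates.

On $\mathcal E_{ik}$, false contents fail (5). Now take any $f$ genuine contents. In each round, one of them has at most $\lfloor m/f\rfloor$ forged copies. So one of them, say $y$, has $n_y(t)\le n_f$ in at least $B_k/f$ rounds. Then $I(y)\ge B_kD_{n_f}/(8f)\ge2\theta_{ik}$, and $y$ is accepted by (6). ∎

**Lemma 4** (Information flow). *Suppose that in each of $L-1$ consecutive blocks every agent rejects at most $f-1$ of its neighbors. Let $H_i$ be the set of agents that reach $i$ through accepted packets during these blocks, making at most one hop per block. Then $H_i$ contains an $(f-1)$-closed set.*

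*Proof.* Number the blocks $1,\dots,L-1$ and let $S_0=\{i\}$. For $0\le l\le L-2$, obtain $S_{l+1}$ by adding to $S_l$ the neighbors accepted by its members in block $L-1-l$. Then $H_i=S_{L-1}$. If $S_{l+1}=S_l$ for some $l$, the set $S_l$ is $(f-1)$-closed. Otherwise $H_i=\mathcal L$, which is $0$-closed. ∎

In particular, for $f=r$ any two of the sets $H_i$ intersect.

### A. Convergence to Consensus

Let $k_f$ be the least $k\ge0$ such that $(l+1)^\gamma\ge16f\Lambda_{l+1}/D_{n_f}$ for all $l\ge k$. It is finite by Lemma 2. Let $\tau\doteq\sum_{s\ge0}\|\overline W^s-\mathbf 1v^\top\|_\infty<\infty$.

**Theorem 1** (Convergence). *Under Assumption 1, protocol (RES) is safe. On every strongly connected graph with $L\ge2$ and for every attack with finite budget $m$, all legitimate states converge almost surely to $x^*$. With probability at least $1-\delta$, for all $k$,*

$$
\max_{i,j}|x^i[k]-x^j[k]|\le2\eta\,\frac{k_r+1+L(d_{\rm M}+1)^{L}}{k+1},\qquad
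\max_i|x^i[k]-x^*|\le\eta\,\frac{2k_1+2+\tau}{k+1}. \tag{7}
$$

*Proof.* On $\mathcal E$ only genuine contents are accepted, so every update is a convex combination of legitimate values. This proves safety. On the same event, $z_k\doteq(k+1)x[k]$ satisfies

$$
z_{k+1}=x_0+W_kz_k,
$$

where $W_k$ is stochastic, has positive diagonal, and has nonzero entries at least $1/(d_{\rm M}+1)$. The two bounds in (7) are trivial for $k<k_r$ and $k<k_1$, respectively.

From block $k_r$ on, Lemmas 3 and 4 apply with $f=r$. In a product of $L-1$ consecutive matrices $W_k$, any two rows therefore have a common column where both entries are at least $w\doteq(d_{\rm M}+1)^{-(L-1)}$. Such a product contracts the spread $\operatorname{sp}(z)\doteq\max_iz^i-\min_iz^i$ by the factor $1-w$. Unrolling the recursion gives

$$
\operatorname{sp}(z_k)\le2\eta(k_r+1)+2\eta\sum_{s\ge0}(1-w)^{\lfloor s/(L-1)\rfloor}=2\eta\left(k_r+1+\frac{L-1}w\right),
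$$

which implies the first bound.

From block $k_1$ on, $W_k=\overline W$. The vector $e_k\doteq z_k-(k+1)x^*\mathbf 1$ then obeys $e_{k+1}=\overline We_k+(x_0-x^*\mathbf 1)$. Hence $\|e_k\|_\infty\le2\eta(k_1+1)+\eta\tau$, which is the second bound.

Finally, by the Borel–Cantelli lemma, almost surely only finitely many events $\mathcal E_{ik}$ fail. The states always lie in $[-\eta,\eta]$. The previous argument thus applies with a finite random index in place of $k_1$, and proves almost sure convergence. ∎

### B. Optimal Time to Consensus

We now bound the optimal time over all safe protocols. We first show what the legitimate agents can guarantee, then what the malicious agents can prevent, and finally combine the two. Fix one of the three tasks, with critical number $f$, and let $K\doteq L\lceil\log_2(2\eta/\epsilon)\rceil$.

#### 1) Legitimate Agents

**Lemma 5.** *It holds that $T\le K\lceil16f\Lambda_K/D_{n_f}\rceil$.*

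*Proof.* Use rule (5) with at most $K$ blocks of length $\lceil16f\Lambda_K/D_{n_f}\rceil$, and freeze the states afterward. In each protocol below, the states are convex combinations of legitimate initial values as long as no false content is accepted. Each is therefore safe by Lemma 3. On $\mathcal G$ with budget $m$, the hypothesis of Lemma 4 holds on $\mathcal E$, and we argue on this event.

*Agreement.* We run the amortized midpoint algorithm [14] in phases of $L-1$ blocks. Each agent starts a phase with the interval consisting of its own state. In each block it broadcasts its interval, and then replaces it by the convex hull of its own and the accepted intervals. At the end of the phase it moves to the midpoint.

By Lemma 4, any two final intervals $[\ell_i,h_i]$ and $[\ell_j,h_j]$ intersect, so $\ell_i\le h_j$. The difference of their midpoints is

$$
\tfrac12(\ell_i-h_j)+\tfrac12(h_i-\ell_j)\le\tfrac12(h_i-\ell_j).
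$$

Each phase thus halves the spread, and $\lceil\log_2(2\eta/\epsilon)\rceil$ phases suffice.

*Averaging.* For $L-1$ blocks, the agents forward all pairs (label, initial state) that they know. Agent $i$ then outputs the average over $H_i$. By Lemma 4 and the minimality of $f$, we have $|H_i|\ge(1-\frac\epsilon{2\eta})L$. The error is at most $2\eta(1-|H_i|/L)\le\epsilon$.

*Nominal consensus.* Since $f=1$, no neighbor is rejected, and agent $i$ learns $\mathcal N_i$ in the first block. For $L-1$ more blocks, the agents forward all records $(j,x_0^j,\mathcal N_j)$ that they know. Each agent can then compute $x^*$ exactly. In any execution where its records do not describe a strongly connected graph, an agent keeps its initial state. ∎

#### 2) Malicious Agents

The first step is to show that a few copies hide a legitimate packet exponentially well. Let $b\doteq a/(1-a)<1$.

**Lemma 6** (Hiding in a crowd). *For all $n\ge1$, $D_n\le(q/a)^2\kappa_0^{-n}$. If $\mu<1/8$, then also*

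$$
D_n\le4\kappa^{-n}\left(\frac e{8\mu b}\right)^{8\mu n},
$$

*and $D_n\le4\kappa^{-n}$ whenever $n<1/(8\mu)$.*

*Proof.* Identify a measure on $\{0,\dots,n\}$ with its generating polynomial in $z$, and change variable to $u\doteq1-a+az$. Then $\mathrm{Bin}(j,a)$ is $u^j$, and $\mathrm{Ber}(q)$ is $(u-\mu)/(1-\mu)$.

**Construction.** For an integer $0\le s<n$, define

$$
F(u)\doteq\sum_{k=0}^s\binom nku^k(1-u)^{n-k}=\sum_{j=0}^nF_ju^j,\qquad \sigma_j\doteq\sum_{l=0}^jF_l\mu^l .
$$

Note that $F_0=1$, $F(1)=0$, and $\sigma_n=F(\mu)$. Suppose that $\sigma_0,\dots,\sigma_n$ are all positive, and set

$$
\zeta\doteq\frac{\mu^n}{F(\mu)},\qquad Q(u)\doteq u^n,\qquad P(u)\doteq u^n-\zeta F(u).
$$

Then $Q\in\mathcal Q_n$, $P(\mu)=0$, and $P(1)=1$. So $P(u)=\frac{u-\mu}{1-\mu}R(u)$ for a polynomial $R$ of degree less than $n$ with $R(1)=1$. Expanding

$$
R(u)=(1-\mu)\,\frac{\zeta F(u)-u^n}{\mu-u}
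$$

in powers of $u$ gives $R_j=(1-\mu)\zeta\mu^{-j-1}\sigma_j>0$ for $j<n$. The coefficients of $R$ are thus mixture weights, and $P\in\mathcal P_n$.

**Distance.** The signed measure $1-u=a(1-z)$ on $\{0,1\}$ has density $h$ with respect to $\mathrm{Ber}(a)$, where $h(0)=b$ and $h(1)=-1$. This density has mean zero and second moment $b$. Let $\xi_1,\dots,\xi_n$ be independent $\mathrm{Ber}(a)$ variables. The density of $F$ with respect to $Q$, evaluated at $\sum_l\xi_l$, is the symmetric function

$$
\sum_{A\subseteq\{1,\dots,n\},\ |A|\ge n-s}\ \prod_{l\in A}h(\xi_l).
$$

The products are orthogonal and have second moments $b^{|A|}$. Since $D(P,Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$, where $P(x)$ and $Q(x)$ denote point masses, we obtain

$$
D_n\le\frac{\mu^{2n}}{F(\mu)^2}\sum_{k=0}^s\binom nkb^{n-k}. \tag{8}
$$

**First choice of $s$.** For $s=n-1$ we have $F(u)=1-u^n$. Hence $\sigma_j=1$ for $j<n$, and $F(\mu)\ge1-\mu=a/q$. The sum in (8) is at most $(1+b)^n=(1-a)^{-n}$. Since $\kappa_0=(1-a)/\mu^2$, the first claim follows.

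**Second choice of $s$.** Let $\mu<1/8$ and $s=\lfloor8\mu n\rfloor<n$. The derivative of $F$ telescopes to

$$
F'(u)=-n\binom{n-1}su^s(1-u)^{n-1-s}.
$$

Using $\binom n{s+1}\le(\frac{en}{s+1})^{s+1}$ and $s+1>8\mu n$, we find

$$
\sum_{j\ge1}|F_j|\mu^j=n\binom{n-1}s\int_0^\mu u^s(1+u)^{n-1-s}\,du
\le\binom n{s+1}\mu^{s+1}e^{\mu n}\le\left(\frac{e^{9/8}}8\right)^{s+1}<\frac12 .
$$

Thus every $\sigma_j$ exceeds $1/2$. Moreover, $\mu^2b\kappa=(b\Delta^2+a^2)/q^2\le1$. Inequality (8) becomes

$$
D_n\le4\kappa^{-n}\sum_{k=0}^s\binom nkb^{-k}.
$$

If $n<1/(8\mu)$, then $s=0$ and the sum equals one. In general, multiplying its $k$th term by $(8\mu b)^{k-8\mu n}\ge1$ shows that the sum is at most

$$
(8\mu b)^{-8\mu n}(1+8\mu)^n\le\left(\frac e{8\mu b}\right)^{8\mu n}. \qquad ∎
$$

The second step turns hiding into an attack on the network. Let $n=n_f$, and let $(P,Q)$ attain the minimum in (2). Let all legitimate observations be independent $\mathrm{Ber}(q)$ variables. The adversary *covers* a link by adding $n-1$ copies of its packet in every round, in such a way that the number of ones among the $n$ observations has law $P$. It does so independently across links and rounds.

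**Lemma 7** (Isolation). *Fix one $f$-closed set or two disjoint ones, and cover every link that enters one of them. This attack has budget at most $m$. Let $S$ be one of these sets, and let all its agents start from the same value $x^\circ$. For every safe protocol there is $i\in S$ such that, for all $t$,*

$$
\mathbb P[x_t^i\ne x^\circ]\le\delta+\sqrt{fLtD_n}. \tag{9}
$$

*Proof.* Each receiver has at most $f$ covered links, and $f(n-1)\le m$.

In the subgraph induced by $S$, choose a strongly connected component $S'$ that receives no link from $S\setminus S'$, and let $i\in S'$. Every link entering $S'$ comes from outside $S$ and is therefore covered.

Consider a second execution whose only legitimate agents are those of $S'$, with the induced graph. The adversary simulates all other agents of the first execution, including their initial states, their observations, and any attack on them. It feeds them the packets actually broadcast by $S'$. For each link entering $S'$, it delivers $n$ copies of the simulated packet, and gives the number of ones the law $Q$, independently across links and rounds. This attack satisfies Assumption 1 and has budget at most $fn\le m+f$. All legitimate initial states now equal $x^\circ$, so safety gives $\mathbb P[x_t^i\ne x^\circ]\le\delta$.

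Inboxes are unordered. Hence, in both executions, $x_t^i$ is the same function of two independent inputs: the counts of ones on the links entering $S'$, and the remaining randomness, whose law is the same in both. There are $J\le fLt$ counts, with joint law $P^{\otimes J}$ in the first execution and $Q^{\otimes J}$ in the second.

Let $\rho\doteq\sum_x\sqrt{P(x)Q(x)}$. By (3), $1-\rho^2\le D_n$. The total variation distance between the product laws is at most

$$
\sqrt{1-\rho^{2J}}\le\sqrt{J(1-\rho^2)}\le\sqrt{fLtD_n},
$$

which proves (9). ∎

#### 3) Bound on Time

**Theorem 2** (Optimal time). *Let Assumption 1 hold, let $\delta\le1/6$, and let $\mathcal G$ be strongly connected with $L\ge2$. For each of the three tasks, with critical number $f$, and every budget $m\ge0$, the optimal time of safe protocols satisfies*

$$
\frac1{16fL\,D_n}\le T\le K\left\lceil\frac{16f\Lambda_K}{D_n}\right\rceil,\qquad n=\left\lfloor\frac mf\right\rfloor+1 . \tag{10}
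$$

*The constants in (1) satisfy $\kappa_0>1$ and $\kappa_0\ge\kappa/2$, and*

$$
(a/q)^2\kappa_0^n\le1/D_n\le9\kappa^n. \tag{11}
$$

*If $\mu<1/8$, then also $1/D_n\ge\frac14\left[\kappa\,(8\mu b/e)^{8\mu}\right]^n$. If $n<1/(8\mu)$, then $\kappa^n/4\le1/D_n\le9\kappa^n$.*

*Proof.* The upper bound in (10) is Lemma 5. For the lower bound, suppose that a safe protocol fulfills the task at round $t$.

For agreement, take two disjoint $r$-closed sets, and start one from $-\eta$ and the other from $\eta$. Since $\epsilon<2\eta$, success requires that at least one of the two agents given by Lemma 7 be away from its initial value. Therefore

$$
1-\delta\le2\delta+2\sqrt{fLtD_n}. \tag{12}
$$

For averaging, take an $f$-closed set $S$ with $|S|<(1-\frac\epsilon{2\eta})L$. For nominal consensus, take $j$ with $v_j\ge1/L$ and the $1$-closed set $S=\mathcal L\setminus\{j\}$. In both cases, start $S$ from $-\eta$ and all other agents from $\eta$. The target value exceeds $-\eta+\epsilon$, so success requires that the agent given by Lemma 7 be away from $-\eta$. Thus (12) holds again.

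With $\delta\le1/6$, inequality (12) gives $fLtD_n\ge1/16$.

The estimates on $D_n$ are Lemmas 2 and 6. Finally, $\mu\le1-a$ gives $\kappa_0\ge1/(1-a)>1$, and $\kappa=(q^2-a(2q-1))/\Delta^2\le\mu^{-2}$ gives $\kappa_0\ge(1-a)\kappa\ge\kappa/2$. ∎

The two sides of (10) differ by a factor $O(f^2LK\Lambda_K)$, which is only logarithmic in $m$. The factor $(8\mu b/e)^{8\mu}$ tends to one as $q-a\to0$, so the base $\kappa$ is asymptotically exact for weak observations, uniformly in $n$.

For averaging, (10) is a speed–deviation tradeoff that binds every safe protocol. As $\epsilon$ decreases, the critical number steps down to one and the time steps up to $1/D_{m+1}$.

Theorem 2 also shows that (RES) loses little by not knowing $\mathcal G$ or $m$. Fix all other parameters and let $m\to\infty$. By (11), $k_f=(1/D_{n_f})^{1/\gamma+o(1)}$, and block $k$ starts by round $k^{\gamma+1}$. By (7) and (10), the same execution of (RES) fulfills agreement and nominal consensus, each within $T^{1+1/\gamma+o(1)}$ rounds for its own optimal time $T$.

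#### 4) Known Graph

The proof of Lemma 7 exploits doubt about which agents exist. The exponential cost remains even without this doubt. Define $T^\circ$ like $T$, but require safety only on $\mathcal G$ and only for budget $m$. The agents can then rely on knowing their legitimate neighbors.

**Theorem 3** (Known graph). *Under the hypotheses of Theorem 2, let $m\ge f$ and $n'\doteq\lfloor n_f/2\rfloor$. Then*

$$
\frac1{32fL\,D_{n'}}\le T^\circ\le K\left\lceil\frac{32f\Lambda_K}{D_{n'}}\right\rceil .
$$

*Proof.* **Upper bound.** Use blocks of length $B=\lceil32f\Lambda_K/D_{n'}\rceil$. The *candidates* for a label $j\in\mathcal N_i$ are the contents with that label that are present in every round of the block. They include the genuine one. Agent $i$ accepts a candidate if its score $\beta$ exceeds that of every other candidate for the same label by at least $2\theta_{ik}$.

On $\mathcal E$, a genuine candidate $y$ and a false candidate $y'$ satisfy

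$$
\beta(y)-\beta(y')>I(y)+I(y')-2\theta_{ik}.
$$

In particular, $y'$ is never accepted.

Among any $f$ labels in $\mathcal N_i$, one is carried by at most $n_f$ packets in at least $B/f$ rounds. Let $y$ be its genuine candidate and $y'$ any false one. In each such round, $\min\{n_y(t),n_{y'}(t)\}\le n'$. Hence $I(y)+I(y')\ge BD_{n'}/(8f)\ge4\theta_{ik}$, and $y$ is accepted. At most $f-1$ neighbors are rejected, so the protocols of Lemma 5 apply.

**Lower bound.** Take the closed sets and initial states used for Theorem 2, and let $(P,Q)$ attain $D_{n'}$. For each such set $S$, with initial value $x^\circ$, the adversary simulates a *twin* of every agent outside $S$. The twins start from $x^\circ$. They hear one another and the agents of $S$ along $\mathcal G$, with $\mathrm{Ber}(q)$ observations and no attack.

On each link entering $S$, the adversary adds $n'-1$ copies of the real packet, so that their count of ones, real packet included, has law $P$. It also adds $n'$ copies of the twin's packet, with count law $Q$. The budget is at most $f(2n'-1)\le m$.

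Fix one set $S$ and consider the execution in which its twins are the real agents and everything else outside $S$ is simulated. Each link entering $S$ again carries $n'$ packets of each kind, with the laws $P$ and $Q$ exchanged. This execution has graph $\mathcal G$, budget $m$, and all initial states equal to $x^\circ$, so safety applies to it.

The two executions differ only in the laws of at most $2fLt$ independent counts. Thus (9) holds with $\sqrt{2fLtD_{n'}}$ as its last term, and the argument leading to (12) gives the claim. ∎

*Remark 1 (Control over the observations).* The adversary does not need packets whose observation is zero. Suppose that it can only choose between binary observations of means $a$ and $a'<a$, for example by choosing between two kinds of transmitters. Let $u'\doteq1-a'+a'z$ and $\nu\doteq(q-a)/(q-a')<1$. Then $\mathrm{Ber}(q)$ is $(u-\nu u')/(1-\nu)$, and

$$
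\frac{u-\nu u'}{1-\nu}\cdot\frac{1-\nu}{1-\nu^n}\sum_{j=0}^{n-1}(\nu u')^ju^{n-1-j}=\frac{u^n-(\nu u')^n}{1-\nu^n}.
$$

The left side is the law of a crowd with one legitimate packet. The right side is within total variation distance $\nu^n/(1-\nu^n)$ of $u^n$. The proof of Lemma 7 therefore still gives an exponential lower bound.

*Remark 2 (Unknown means).* Knowledge of $q$ and $a$ is needed only for the sharp base. Replace $\psi_n$ by $-\prod_l(1-2\alpha_l)$, and the threshold in (5) by $\sqrt{2B_k\theta_{ik}}$. This score lies in $[-1,1]$. Its conditional mean is nonpositive for false contents, and at least $g_n\doteq(2q-1)(1-2a)^{n-1}$ for genuine contents with a crowd of size at most $n$. By the Azuma–Hoeffding inequality, the acceptance guarantees of Lemma 3 hold with the same probability when $B_k\ge8f^2\theta_{ik}/g_{n_f}^2$.

*Remark 3 (Independence).* Independence cannot be dropped. If $na\ge q$, the adversary could otherwise give one uniformly chosen copy out of $n$ a $\mathrm{Ber}(q)$ observation and set the others to zero. Each marginal mean is at most $a$, yet this crowd has the same law as a legitimate packet accompanied by $n-1$ zeros. Whenever $n_f\ge q/a$, the isolation in Lemma 7 would then last forever.

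## IV. Numerical Example

Take $q=0.6$, $a=0.4$, and $m=10$, values in the range simulated in [1]. Then $\kappa_0=5.4$ and $\kappa=7$. The table evaluates the bounds (11) on the factor $1/D_n$ that governs the worst-case agreement time. It omits the other factors in (10).

| Robustness $r$ | $n=\lfloor m/r\rfloor+1$ | Lower bound | Upper bound |
|---|---|---|---|
| $1$ | $11$ | $5.0\times10^7$ | $1.8\times10^{10}$ |
| $2$ | $6$ | $1.1\times10^4$ | $1.1\times10^6$ |
| $5$ | $3$ | $69$ | $3087$ |
| $\ge11$ | $1$ | $2.4$ | $63$ |

Raising the robustness from one to two nearly halves the exponent, although $r=2$ is far below what W-MSR needs against ten attackers. For the nominal consensus, the first row applies on every graph.

## V. Conclusions

We characterized, up to polynomial and logarithmic factors, the optimal time of safe trust-based consensus under impersonation with independent trust observations. Connectivity is enough for exact asymptotic recovery of the nominal value. The worst-case time, however, is exponential in $m/r$ for agreement and in $m$ for the nominal value, and knowledge of the graph only halves the relevant crowd size. Two quantitative questions remain open: the exact exponential rate of $D_n$ for general fixed trust means, and the polynomial gap in (10).
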